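\documentclass[11pt, letterpaper]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}

\title{\textsc{The Range of Attention Elasticities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attention elasticity of \citet{csaba} measures how posterior odds respond to payoffs. It is constant in the Shannon model. We ask which values it takes under other information costs. Fix a prior on at least three states and a convex, Blackwell-monotone cost that is smooth, in a sense that includes a nondegenerate second derivative and differentiability at the uninformative experiment. We show that either the cost is a multiple of mutual information, or its attention elasticities are unbounded both above and below. Within this class, nonnegative elasticities alone characterize the Shannon model, with no assumption of posterior separability or invariance. With two states, elasticities are locally bounded exactly when the cost is posterior separable. Under $\alpha$-mutual information of any positive order $\alpha\neq1$, including the nonconvex orders $\alpha>1$, every real number is an attention elasticity of some problem with four states and three actions.
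\end{abstract}

\setlength{\parindent}{0pt}
\setlength\parskip{9pt}

\section{Introduction}

A model of costly attention should say how the accuracy of choices responds to incentives. In the Shannon model of \citet{sims} the answer is very simple. Take two actions and compare the posterior probabilities that they reveal about a state. The logarithm of their ratio is the payoff difference in that state divided by the unit cost of information \citep{caplindean, mm}. \citet{csaba} calls the derivative of this logarithm with respect to incentives the \textit{attention elasticity}. He proposes $\alpha$-mutual information as a cost under which it need not be constant, and shows that in symmetric tracking problems the order $\alpha$ and the stakes determine whether it lies above or below the Shannon value.

In the present paper we ask which attention elasticities a given cost produces as the decision problem varies. We study the most direct change in incentives, a rise in the payoff of one action in one state. One might expect the resulting elasticity to be positive, so that the action becomes relatively better evidence of that state. One might also expect a cost close to mutual information to have elasticities close to the Shannon value.

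We show that both expectations fail. Our main result concerns convex, Blackwell-monotone costs that satisfy three smoothness conditions, at a single prior on three or more states. If such a cost is not a multiple of mutual information, its attention elasticities are unbounded above and below. This happens among problems that have a unique solution and whose choice probabilities all stay away from zero. Hence any uniform bound on attention elasticities, from either side, implies the Shannon model.

The reason is competition between similar actions. When the payoffs of two actions differ by order $\delta$, a payoff change of order $\delta^2$ moves a fixed share of choices from one to the other, and this moves posteriors by order $\delta$. Under mutual information the movements cancel in the posterior odds. We show that no other cost in our class has this property.

We obtain four further results. With two states, elasticities are bounded on problems with choice probabilities away from zero exactly when the smooth cost is posterior separable. With more states, the worst-case response of log posterior odds to a small payoff change $\theta$ is of exact order $\sqrt\theta$ for every smooth cost outside the Shannon model, again with choice probabilities away from zero. Under $\alpha$-mutual information with $\alpha\neq1$, every real number is an attention elasticity once there are four states. Finally, every real number also occurs under any smooth invariant cost outside the Shannon model, on a large enough state space.

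Earlier behavioral characterizations of mutual information typically start from a separable class of costs. \citet*{cdl} single it out among uniformly posterior separable costs through invariance under compression, which compares behavior across priors. \citet*{bdp} single it out among smooth Csisz\'ar information costs through a form of independence of irrelevant alternatives. The closest result is that of \citet{mensch}, who also uses a monotonicity property. Under separability and smoothness assumptions on the cost, he shows that only entropy reduction always delivers signals with monotone likelihood ratios in problems with increasing differences. Our property compares nearby problems instead of states, and separability is a conclusion of our argument. \citet{denti} characterizes posterior separability by revealed preference, and our two-state result gives a different characterization for smooth costs.

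The question matters for applications, because alternatives to the Shannon model are often chosen for their response to incentives. Subjects in the experiments of \citet{deanneligh} respond less than that model predicts, and \citet{bdp} and \citet{ui} show how other costs can match such responses in symmetric tasks. By our result, a smooth cost that changes the elasticity in those tasks has arbitrarily large elasticities of both signs in others.

The paper proceeds as follows. Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the main result, explains its mechanism, and treats two states and finite payoff changes. Section \ref{sec:alpha} turns to $\alpha$-mutual information and gives an example in closed form. Section \ref{sec:inv} treats invariant costs. Section \ref{sec:conc} concludes.

\section{Attention Elasticities and Smooth Information Costs}
\label{sec:model}

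Fix a set $\Omega$ of $n\geq2$ states and a prior $\mu$ with full support. We describe an experiment $P$ with $m$ signals by its joint probabilities $x_s(\omega):=\mu(\omega)P(s\mid\omega)$, so the set of such experiments is
\[
\X_m:=\Big\{x=(x_1,\dots,x_m): x_s\in\R^n_+,\ \sum_s x_s=\mu\Big\}.
\]
For $z\in\R^n_+$ write $|z|:=\sum_\omega z(\omega)$. Signal $s$ has probability $|x_s|$ and posterior $\gamma^s:=x_s/|x_s|$. An experiment is \textit{interior} if all its entries are positive. It is \textit{independent} if it is interior, $m\geq2$, and $x_1,\dots,x_m$ are linearly independent. We write $\one$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm.

A decision problem is a list $u=(u_1,\dots,u_m)$ of payoff vectors, $u_a(\omega)=u(a,\omega)$. Identifying signals with actions, the decision maker (DM) with information cost $K$ solves
\begin{equation}
\max_{x\in\X_m}\ \sum_a u_a\cdot x_a-K(x).
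\end{equation}
We call $u$ \textit{regular} if, on a neighborhood of $u$, the solution is unique, interior, and differentiable in the payoffs.

\begin{definition}[Attention elasticity]
In a regular problem, for actions $a\neq b$ and a state $\omega$, the posterior odds and the attention elasticity are
\begin{equation}
\Gamma^{a,b}_\omega:=\frac{\gamma^a(\omega)}{\gamma^b(\omega)},\qquad
\epsilon^{a,b}_\omega:=\frac{\partial\log\Gamma^{a,b}_\omega}{\partial u(a,\omega)}.
\end{equation}
\end{definition}

Mutual information is $I(x)=\sum_s h(x_s)$, where
\[
h(z):=\sum_\omega z(\omega)\log\frac{z(\omega)}{|z|\,\mu(\omega)}.
\]
If $K=\kappa I$, the first-order conditions at an interior solution read
\begin{equation}
\kappa\log\Gamma^{a,b}_\omega=u(a,\omega)-u(b,\omega),
\label{eq:ilr}
\end{equation}
so every attention elasticity equals $1/\kappa$. \citet{csaba} measures payoffs in units of $\kappa$, which makes this value one.

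\subsection{Smooth Costs}

\begin{definition}[Smooth cost]
A cost $K\colon\bigcup_m\X_m\to[0,\infty]$ is smooth if it satisfies the following.
\begin{enumerate}
\item[(K1)] It vanishes on uninformative experiments, is monotone in the Blackwell order, and is convex and lower semicontinuous on each $\X_m$.
\item[(K2)] It is finite and infinitely differentiable on the interior experiments of each $\X_m$.
\item[(K3)] For every interior $x$ and signal $s$, the quadratic form
\[
Q_s(z):=\frac{d^2}{d\delta^2}\Big|_{\delta=0}K\Big(x_1,\dots,x_{s-1},\frac{x_s+\delta z}{2},\frac{x_s-\delta z}{2},x_{s+1},\dots,x_m\Big)
\]
is positive unless $z$ is a multiple of $x_s$.
\item[(K4)] There is a real function $c$ such that, for all strictly positive vectors $z_1,\dots,z_k$,
\[
\lim_{\delta\downarrow0}\ \frac1\delta K\Big(\mu-\delta\sum_j z_j,\ \delta z_1,\dots,\delta z_k\Big)=\sum_j c(z_j).
\]
\end{enumerate}
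\end{definition}

Condition (K1) places no restriction on the optimal value of any problem, since a cost can be replaced by its canonical version \citep{ddmo}. The other three conditions are restrictions. Condition (K3) says that splitting a posterior slightly has a positive second-order cost, as in the local analyses of \citet{hw} and \citet{bz}. Condition (K4) says that the costs of rare signals add up to first order. It is a version of the differentiability of \citet{lr}, imposed only at the uninformative experiment.

We call $K$ \textit{posterior separable} if $K(x)=\sum_s c(x_s)$ on interior experiments, for a convex function $c$ that is homogeneous of degree one. The smooth costs include:
\begin{itemize}
\item posterior separable costs whose function $c$ is infinitely differentiable with positive definite Hessian on the interior of the simplex, such as mutual information and the log-likelihood ratio costs of \citet*{pst} with positive coefficients;
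\item smooth convex transformations of these with positive derivative, such as $\alpha$-mutual information with $\alpha<1$;
\item the Csisz\'ar information costs of \citet{bdp} whose generator is infinitely differentiable with positive second derivative, such as the costs of \citet{ui}.
\end{itemize}
Appendix \ref{app:ex} verifies the conditions for these classes.

\section{Constant or Unbounded Elasticities}
\label{sec:main}

The logarithm of a small probability can be sensitive to payoffs simply because the probability is small. The next definition excludes this source of large elasticities.

\begin{definition}[Explosive elasticities]
A cost has explosive elasticities with $m$ actions if, for some $\underline p>0$, its attention elasticities are unbounded both above and below over the regular $m$-action problems whose solution has all entries at least $\underline p$.
\end{definition}

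\begin{proposition}
\label{prop:main}
Let $n\geq3$ and let $K$ be smooth. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $K=\kappa I$ for some $\kappa>0$, and every attention elasticity equals $1/\kappa$.
\item[(ii)] $K$ has explosive elasticities with $m$ actions, for some $m\leq n+1$.
\end{enumerate}
If $K$ is posterior separable, we can take $m=3$ in (ii).
\end{proposition}

Proof. Appendix \ref{app:main}.

In particular, with three or more states a smooth cost has only nonnegative attention elasticities if and only if it is a multiple of mutual information. A negative elasticity does not violate the law of demand. Raising $u(a,\omega)$ never lowers the probability of choosing $a$ in state $\omega$. It can still make $a$ weaker evidence of $\omega$ relative to $b$, because choices in the other states adjust as well.

\subsection{Nearly Identical Actions}

Take a problem with solution $x$, and replace action $1$ by two versions. Version $a'$ keeps the payoff $u_1$. Version $a$ pays $u_1+\delta w$, up to a term of order $\delta^2$, where the bet $w$ is fair under the posterior $\gamma^1$. The DM separates the two versions with a signal of strength of order $\delta$, and gains order $\delta^2$ from doing so. A change of order $\delta^2$ in $u(a,\omega)$ is therefore enough to move the share of $a$ within the pair from one third to two thirds.

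This shift changes the average payoff of the pair by $\delta w/3$, so the posteriors of all actions can move by order $\delta$. Appendix \ref{app:twin} shows that
\begin{equation}
\epsilon^{a,b}_\omega=\frac{x_1(\omega)}{\delta}\,\frac{N^b_\omega(w)}{D(w)}+O(1)
\label{eq:pole}
\end{equation}
whenever $D(w)>0$, for an explicit linear form $N^b_\omega$ and quadratic form $D$. Convexity of the cost guarantees $D(w)>0$ whenever $N^b_\omega(w)\neq0$. Reversing the bet then reverses the sign of the leading term.

A bound on elasticities from either side thus forces all the forms $N^b_\omega$ to vanish. This is a system of differential equations for $K$, which we solve in two steps. First, it implies that $K$ is posterior separable. Second, with three or more states there are bets that are fair under both posteriors of a binary experiment, and these bets identify the function $c$ as entropy.

\subsection{Two States}

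With two states only the first step is available, and it gives the exact answer.

\begin{proposition}
\label{prop:two}
Let $n=2$ and let $K$ be smooth. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $K$ is posterior separable, and for every $\underline p>0$ attention elasticities are bounded over the regular problems whose solution has all entries at least $\underline p$.
\item[(ii)] $K$ has explosive elasticities with three actions.
\end{enumerate}
\end{proposition}

Proof. Appendix \ref{app:two}.

The proof also shows that with two states a cost proportional to the variance of the posterior has only positive elasticities. The characterization of the Shannon model by the sign of its elasticities therefore needs a third state.

\subsection{Finite Changes in Payoffs}

In the construction above, large elasticities prevail over short ranges of payoffs. To measure their total effect, consider pairs of $m$-action problems whose payoffs differ by at most $\theta$ in every entry and which have solutions with all entries at least $\underline p$. Let $\Delta_{m,\underline p}(\theta)$ be the supremum of the absolute differences in $\log\Gamma^{a,b}_\omega$ between such solutions. In the Shannon model, equation \eqref{eq:ilr} gives $\Delta_{m,\underline p}(\theta)\leq2\theta/\kappa$.

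\begin{proposition}
\label{prop:sqrt}
Let $K$ be smooth. For all $m$ and $\underline p>0$ there is a constant $C_1$ such that $\Delta_{m,\underline p}(\theta)\leq C_1\sqrt\theta$. If $n\geq3$ and $K$ is not a multiple of mutual information, there are $m\leq n+1$, $\underline p>0$ and $C_0>0$ such that $\Delta_{m,\underline p}(\theta)\geq C_0\sqrt\theta$ for all small $\theta$.
\end{proposition}

Proof. Appendix \ref{app:sqrt}.

\section{\texorpdfstring{$\alpha$}{Alpha}-Mutual Information}
\label{sec:alpha}

For $\alpha\in(0,1)\cup(1,\infty)$, the cost studied by \citet{csaba} is a multiple of the $\alpha$-mutual information \citep{sibson, verdu},
\begin{equation}
I_\alpha(x)=\frac{\alpha}{\alpha-1}\log\sum_s\Big(\sum_\omega\mu(\omega)^{1-\alpha}x_s(\omega)^\alpha\Big)^{1/\alpha}.
\end{equation}
For $\alpha<1$ it is smooth. For $\alpha>1$ it is not convex: it is strictly concave in the probability with which a given informative experiment is run in place of a separate uninformative signal. Proposition \ref{prop:main} then does not apply, and we verify global optimality by a direct argument.

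\begin{proposition}
\label{prop:alpha}
Let $K=\kappa I_\alpha$ with $\kappa>0$ and $\alpha\in(0,1)\cup(1,\infty)$, and let the prior have full support.
\begin{enumerate}
\item[(i)] If $n\geq3$, or if $n=2$ and $\alpha<1$, then $K$ has explosive elasticities with three actions.
\item[(ii)] If $n\geq4$, every real number is an attention elasticity of a regular three-action problem.
\end{enumerate}
\end{proposition}

Proof. Appendix \ref{app:alpha}.

Although $I_\alpha$ converges to $I$ as $\alpha\to1$, the range of its elasticities does not shrink. With four states it is the real line at every order except $\alpha=1$, where it is a point.

\subsection{Example}

Negative elasticities also occur when actions are far apart. Take the binary symmetric problem of \citet{csaba} with a uniform prior, add a safe action $o$, and let $K=I_{1/2}$.
\begin{center}
\begin{tabular}{lccc}
 & $a$ & $b$ & $o$\\ \hline
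$\omega_1$ & $1+\theta$ & $0$ & $7/10$\\
$\omega_2$ & $0$ & $1$ & $7/10$
\end{tabular}
\end{center}
Here $I_{1/2}=-\log\frac{1+B}{2}$ with $B:=\sum_s\sqrt{P(s\mid\omega_1)P(s\mid\omega_2)}$. Write $\ell_s:=\sqrt{P(s\mid\omega_1)/P(s\mid\omega_2)}$. The first-order conditions require that
\begin{equation}
u(s,\omega_1)+\frac{1}{(1+B)\ell_s}\qquad\text{and}\qquad u(s,\omega_2)+\frac{\ell_s}{1+B}
\label{eq:exfoc}
\end{equation}
do not depend on $s$. At $\theta=0$ they hold for
\[
P(\cdot\mid\omega_1)=\tfrac1{168}(49,9,110),\qquad P(\cdot\mid\omega_2)=\tfrac1{168}(9,49,110),
\]
where $B=19/21$ and all six expressions equal $49/40$. The problem is regular (appendix \ref{app:alpha}).

Taking differences in \eqref{eq:exfoc} gives $\ell_a\ell_b=1/(1+\theta)$, $\ell_a\ell_o=7/(3+10\theta)$ and $\ell_b\ell_o=3/7$. Since $\gamma^s(\omega_1)=\ell_s^2/(1+\ell_s^2)$, for $\theta$ near zero we have
\[
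\gamma^a(\omega_1)=\frac{49}{58+39\theta+30\theta^2},\qquad \gamma^b(\omega_1)=\frac{9+30\theta}{58+79\theta}.
\]
At $\theta=0$ the attention elasticity is $\epsilon^{a,b}_{\omega_1}=-230/87\approx-2.64$. A larger reward for betting correctly on $\omega_1$ makes both bets less accurate.

\section{Invariant Cost Functions}
\label{sec:inv}

Now let the cost be defined for every finite state space and every prior with full support. The only part of invariance \citep{cdl, csaba} that we use is that subdividing states does not change the cost of an experiment. Formally, if a map $g\colon\Omega'\to\Omega$ carries $\mu'$ to $\mu$, then the experiment $P(\cdot\mid g(\omega'))$ costs as much under $\mu'$ as $P$ does under $\mu$.

\begin{proposition}
\label{prop:inv}
Suppose that $K$ is smooth at every prior and unchanged by subdividing states. Either $K=\kappa I$ with the same $\kappa>0$ at all priors, or there is a single state space and prior at which every real number is an attention elasticity.
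\end{proposition}

Proof. Appendix \ref{app:inv}.

\section{Conclusion}
\label{sec:conc}

With three or more states, the constant attention elasticity of the Shannon model cannot be relaxed to a bounded range, or even to a fixed sign, within the class of smooth costs. A parameter such as $\alpha$ governs elasticities in a given family of problems, such as symmetric tracking problems, but it places no bound on them across problems. The proof also indicates where the models differ most, which is in menus that contain two similar actions and at least one other. We do not know whether condition (K4) can be dropped from proposition \ref{prop:main}.

\appendix

\section{Examples of Smooth Costs}
\label{app:ex}

\textbf{Transformed posterior separable costs.} Let $K=\Phi(C)$ with $C(x)=\sum_s c(x_s)$. Assume that $c$ is convex, lower semicontinuous and homogeneous of degree one, that $c(\mu)=0$, and that at strictly positive $z$ it is infinitely differentiable with $\ker\nabla^2c(z)=\R z$. Assume that $\Phi$ is infinitely differentiable and convex, with $\Phi(0)=0$ and $\Phi'>0$. Conditions (K1) and (K2) are immediate, and (K3) holds because $Q_s=\Phi'(C(x))\nabla^2c(x_s)$. Subtracting $\nabla c(\mu)\cdot z$ from $c(z)$ leaves $C$ unchanged, so we may assume $\nabla c(\mu)=0$. Then $c(\mu-\delta z)=O(\delta^2)$, and (K4) holds with the function $\Phi'(0)c$.

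\textbf{Csisz\'ar information.} Let $\phi$ be infinitely differentiable on $(0,\infty)$, with $\phi''>0$ and $\phi(1)=\phi'(1)=0$. Put
\[
K(x)=\min_{q\in\Delta(\{1,\dots,m\})}\sum_s\psi(x_s,q_s),\qquad
\psi(z,q):=q\sum_\omega\mu(\omega)\,\phi\Big(\frac{z(\omega)}{\mu(\omega)q}\Big),
\]
with boundary values defined by limits. Condition (K1) is Lemma 1 of \citet{bdp}. For strictly positive $z$ we have $\partial_q^2\psi>0$, and the limit of $\partial_q\psi(z,q)$ as $q\downarrow0$ does not depend on $z$. Hence the minimizer at an interior $x$ is unique and strictly positive, and the implicit function theorem gives (K2).

The Hessian of $\psi$ at $(z,q)$ is positive semidefinite with kernel $\R(z,q)$. Differentiating the minimum twice shows that $Q_s(z)$ is at least the minimum over $r$ of the Hessian form of $\psi$ at $(x_s,q_s)$ in the direction $(z,r)$. This gives (K3). Condition (K4) holds with $c(z)=\inf_{r>0}\psi(z,r)$. For the lower bound, drop the nonnegative term of the first signal and use homogeneity. For the upper bound, give the $j$th rare signal the weight $\delta r_j$, which makes the term of the first signal $O(\delta^2)$.

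\section{Problems with Nearly Identical Actions}
\label{app:twin}

In this appendix $K$ is lower semicontinuous, Blackwell monotone, and satisfies (K2) and (K3). Convexity is assumed only where stated. By monotonicity, $K$ is unchanged when we permute signals, merge proportional signals, or drop null signals. In particular, $Q_s$ is positive semidefinite with kernel $\R x_s$. We use one symbol for a quadratic form, its bilinear form, and its matrix.

Let $T_m:=\{\zeta\in(\R^n)^m:\sum_s\zeta_s=0\}$. At an interior $x$, let $H$ be the Hessian of $K$ on $T_m$, and put
\[
R(\zeta):=H(\zeta)-\sum_sQ_s(\zeta_s).
\]
We call $x$ \textit{critical} for $u$ if $dK(x)[\zeta]=\sum_su_s\cdot\zeta_s$ for all $\zeta\in T_m$. Every interior $x$ is critical for some $u$.

\begin{lemma}
\label{lem:reg}
Let $x$ be interior with $H$ positive definite. If $x$ is the unique solution of $u$, then $u$ is regular. If $K$ is convex, it is enough that $x$ is critical for $u$.
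\end{lemma}

Proof. By compactness and lower semicontinuity, solutions of $u'$ converge to $x$ as $u'\to u$. They are therefore critical points near $x$, where $dK$ is a diffeomorphism by the inverse function theorem. If $K$ is convex, a critical point with positive definite Hessian is the unique solution. \qed

For $t\in(0,1)$ and small $y\in\R^n$, define the experiment that splits the first signal,
\[
\sigma(x,t,y):=\big(t(x_1+(1-t)y),\ (1-t)(x_1-ty),\ x_2,\dots,x_m\big).
\]

\begin{lemma}
\label{lem:split}
Let $x$ be interior.
\begin{enumerate}
\item[(i)] $K(\sigma(x,t,y))=K(x)+\frac12t(1-t)Q_1(y)+O(\|y\|^3)$, locally uniformly in $(x,t)$.
\item[(ii)] If $K$ is convex, then $R\geq0$. If in addition $x$ is independent, $H$ is positive definite.
\end{enumerate}
\end{lemma}

Proof. (i) Let $k$ be even. On the subspace $\sum_iz_i=0$ consider the function
\[
(z_1,\dots,z_k)\mapsto K\Big(\frac{x_1+z_1}{k},\dots,\frac{x_1+z_k}{k},x_2,\dots,x_m\Big).
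\]
It attains its minimum $K(x)$ at zero, and its Hessian there is invariant under permutations of the $z_i$. Extend the Hessian to all $(z_i)$ by first subtracting their mean. By symmetry the extension has the form $\sum_iA(z_i,z_i)+\sum_{i\neq j}A'(z_i,z_j)$, which on the subspace equals $\sum_i(A-A')(z_i,z_i)$.

Setting half of the $z_i$ equal to $z$ and half equal to $-z$ shows that $k(A-A')(z,z)=Q_1(z)$. Setting $tk$ of them equal to $(1-t)y$ and the others equal to $-ty$ gives the Hessian $t(1-t)Q_1(y)$. This proves the claim for rational $t$, and continuity gives the rest.

(ii) Fix $\zeta\in T_m$, and let $f(\delta_1,\dots,\delta_m)$ be the cost of the experiment with the $2m$ signals $(x_s\pm\delta_s\zeta_s)/2$. The function $f$ is even in each variable, so its mixed second derivatives vanish at zero. Its pure second derivatives there are $Q_s(\zeta_s)$. When all $\delta_s$ equal $\delta$, the experiment is the midpoint of $(x+\delta\zeta,0)$ and $(0,x-\delta\zeta)$ in $\X_{2m}$. Thus
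\[
f(\delta,\dots,\delta)\leq\tfrac12K(x+\delta\zeta)+\tfrac12K(x-\delta\zeta),
\]
and the second-order terms give $R(\zeta)\geq0$. If $H(\zeta)=0$, each $\zeta_s$ is therefore a multiple of $x_s$, and independence gives $\zeta=0$. \qed

The use of linear independence to obtain unique solutions follows \citet{lr}.

For strictly positive $z$, let
\[
F(z):=\nabla^2h(z)=\operatorname{diag}(1/z)-\one\one^{\!\top}/|z|.
\]
This matrix is the derivative of the log posterior $z\mapsto\log(z/|z|)$. It is positive semidefinite with kernel $\R z$.

Now fix an interior $x$ with $m\geq2$ signals and $H$ positive definite. For $w\perp x_1$, define $\eta=\eta(w)\in\one^\perp$ and $\xi=\xi(w)\in T_m$ by
\begin{equation}
Q_1\eta=w,\qquad H(\xi,\zeta)=w\cdot\zeta_1\quad\text{for all }\zeta\in T_m.
\label{eq:etaxi}
\end{equation}
Both are unique, and both are injective linear functions of $w$. For $b\geq2$ put
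\begin{equation}
D(w):=w\cdot(\eta-\xi_1),\qquad N^b(w):=F(x_1)(\xi_1-\eta)-F(x_b)\xi_b,
\end{equation}
and let $N^b_\omega(w)$ be the $\omega$th coordinate of $N^b(w)$. Since $Q_1(\xi_1-\eta)=Q_1(\xi_1)-2w\cdot\xi_1+w\cdot\eta$ and $H(\xi)=w\cdot\xi_1$, we have
\begin{equation}
D(w)=Q_1(\xi_1-\eta)+\sum_{s\geq2}Q_s(\xi_s)+R(\xi).
\label{eq:D}
\end{equation}

Let $x$ be critical for $\bar u$. Fix $b\geq2$ and a state $\omega$, with unit vector $e_\omega$. For $\delta>0$ and $\tau\in[\frac13,\frac23]$, consider the problem with actions $a,a',2,\dots,m$ and payoffs
\begin{equation}
u_a=\bar u_1+\delta w+\delta^2\,\frac{\tau D(w)-w\cdot\eta/2}{x_1(\omega)}\,e_\omega,\qquad u_{a'}=\bar u_1,\qquad u_s=\bar u_s\quad(s\geq2).
\label{eq:twin}
\end{equation}

\begin{lemma}
\label{lem:twin}
Let $W\subset x_1^\perp$ be a compact set on which $D>0$. For all small $\delta>0$, all $w\in W$ and all $\tau\in[\frac13,\frac23]$, problem \eqref{eq:twin} has an interior critical point at which the Hessian of $K$ is positive definite. As $\delta\to0$, uniformly in $(\tau,w)$, this point tends to $\sigma(x,\tau,0)$ and $(\gamma^a-\gamma^{a'})/\delta$ tends to $\eta/|x_1|$. Its posterior odds satisfy
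\begin{equation}
\log\Gamma^{a,b}_\omega=\log\Gamma^{1,b}_\omega(x)+\delta\big[(F(x_1)\eta)(\omega)+\tau N^b_\omega(w)\big]+\delta^2G(\delta,\tau,w),
\label{eq:odds}
\end{equation}
where $G$ is infinitely differentiable up to $\delta=0$. If these critical points are the unique solutions, then the problems are regular, and their elasticities are continuous in $w$ and satisfy \eqref{eq:pole} uniformly.
\end{lemma}

Proof. Write experiments with $m+1$ signals as $\sigma(x+\delta\zeta,t,\delta v)$, with $\zeta\in T_m$, $v\in\one^\perp$ and $t\in(0,1)$. For fixed $\delta>0$ these are smooth coordinates on the interior of $\X_{m+1}$. Indeed, merging the first two signals recovers $x+\delta\zeta$, their relative probability recovers $t$, and $\delta v=x_a/t-x_{a'}/(1-t)$.

Subtract the constant $\sum_s\bar u_s\cdot x_s-K(x)$ from the objective. The result vanishes at $\delta=0$. So does its derivative in $\delta$, because $x$ is critical for $\bar u$, because $w\cdot x_1=0$, and by lemma \ref{lem:split}(i). It can therefore be written as $\delta^2J$, with $J$ infinitely differentiable in all variables up to $\delta=0$. By lemma \ref{lem:split}(i),
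\[
J\big|_{\delta=0}=-\tfrac12H(\zeta)+t\,w\cdot\zeta_1+t(1-t)\big(w\cdot v-\tfrac12Q_1(v)\big)+t\big(\tau D(w)-\tfrac12w\cdot\eta\big).
\]
For fixed $t$ this is a strictly concave quadratic in $(\zeta,v)$. It is maximized at $(t\xi,\eta)$, with value $D(w)(t\tau-t^2/2)$. Since $D(w)>0$, the point $(\zeta,v,t)=(\tau\xi,\eta,\tau)$ is a critical point with negative definite Hessian.

By the implicit function theorem and compactness, this point extends to a smooth family of critical points of $J$ with negative definite Hessian, for all small $\delta$. Definiteness of the Hessian at a critical point does not depend on the coordinates, and expected utility is linear in the experiment. Hence the Hessian of $K$ is positive definite there. The two limits follow from the form of the coordinates.

Along the family, $\gamma^a$ is proportional to $x_1+\delta(\tau\xi_1+(1-\tau)\eta)+O(\delta^2)$, and $\gamma^b$ is proportional to $x_b+\delta\tau\xi_b+O(\delta^2)$. Taylor's theorem gives \eqref{eq:odds}. Finally, regularity follows from lemma \ref{lem:reg}. Varying $\tau$ changes only the payoff $u(a,\omega)$, at the rate $\delta^2D(w)/x_1(\omega)$. Dividing the $\tau$-derivative of \eqref{eq:odds} by this rate gives \eqref{eq:pole}. \qed

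Call $x$ \textit{neutral} if $N^b(w)=0$ for all $b\geq2$ and all $w\perp x_1$.

\begin{lemma}
\label{lem:explode}
Let $K$ be convex, and suppose that some independent experiment with $m$ signals is not neutral. Then $K$ has explosive elasticities with $m+1$ actions. If $m\leq n-2$, every real number is an attention elasticity of a regular problem with $m+1$ actions.
\end{lemma}

Proof. By lemma \ref{lem:split}(ii), $H$ is positive definite and all terms of \eqref{eq:D} are nonnegative. If $D(w)=0$, then $\xi_1-\eta\in\R x_1$ and $\xi_s\in\R x_s$ for $s\geq2$, so that $N^b(w)=0$ for all $b$. Choose $b$, $\omega$ and $w$ with $N^b_\omega(w)\neq0$. Then $D(w)=D(-w)>0$, and lemmas \ref{lem:reg} and \ref{lem:twin} apply with $W=\{w,-w\}$. By \eqref{eq:pole}, the two elasticities tend to $+\infty$ and $-\infty$ as $\delta\to0$, while the solutions converge to an interior experiment.

The injective map $\xi$ sends the kernel of $D$ into the space $\{\zeta\in T_m:\zeta_s\in\R x_s\text{ for }s\geq2\}$, which has dimension $m-1$. If $m\leq n-2$, the kernel thus has codimension at least two in $x_1^\perp$. We can then take for $W$ a path from $w$ to $-w$ that avoids it. For any real number and all small enough $\delta$, the intermediate value theorem gives a point of the path at which the elasticity equals that number. \qed

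\begin{lemma}
\label{lem:radial}
Let $x$ be independent and neutral, with $H$ positive definite. Put $\xi^\circ:=(x_1-\mu,x_2,\dots,x_m)$. Then $H(\xi^\circ,\zeta)=0$ for every $\zeta\in T_m$ with $\zeta_1\in\R x_1$.
\end{lemma}

Proof. Take $w:=Q_1\xi^\circ_1$, so that $w\perp x_1$ and $\eta-\xi^\circ_1\in\R x_1$. Put $\chi:=\xi(w)-\xi^\circ\in T_m$. For every $b\geq2$, neutrality gives
\[
F(x_1)\chi_1=F(x_1)(\xi_1-\eta)=F(x_b)\xi_b=F(x_b)\chi_b.
\]
Hence $\sum_s\chi_s\cdot F(x_s)\chi_s=(F(x_1)\chi_1)\cdot\sum_s\chi_s=0$. Each $\chi_s$ is then a multiple of $x_s$, and independence gives $\chi=0$. By \eqref{eq:etaxi}, $H(\xi^\circ,\zeta)=w\cdot\zeta_1=0$. \qed

\section{Proof of Proposition \ref{prop:main}}
\label{app:main}

Throughout this appendix $K$ is smooth. Taking $k=1$ in (K4) shows that the function $c$ there is convex and homogeneous of degree one, with $c(\mu)=0$.

\subsection{Posterior Separability}

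\begin{lemma}
\label{lem:ps}
Let $2\leq\bar m\leq n$, and suppose that all independent experiments with at most $\bar m$ signals are neutral. Then $K(x)=\sum_sc(x_s)$ for all interior $x$ with at most $\bar m$ signals. If $\bar m=n$, this holds for all interior $x$.
\end{lemma}

Proof. \textbf{Two signals.} Let $k(z):=K(z,\mu-z)$. Lemma \ref{lem:radial} with $\zeta=(z,-z)$ gives $\nabla^2k(z)[z,\mu-z]=0$ whenever $(z,\mu-z)$ is independent, and by continuity whenever it is interior. Given an interior $(x_1,x_2)$, write $x_1=p_0\mu+d$ and $x_2=q_0\mu-d$, with $p_0=|x_1|$ and $q_0=|x_2|$. For $p\geq p_0$ and $q\geq q_0$ define
\[
f(p,q):=(p+q)\,k(z),\qquad z=\frac{p\mu+d}{p+q},\qquad \mu-z=\frac{q\mu-d}{p+q}.
\]
Then $\partial_p\partial_qf=-\nabla^2k(z)[z,\mu-z]/(p+q)=0$. Consequently, for large $L$,
\[
K(x_1,x_2)=f(p_0,q_0)=f(p_0,L)+f(L,q_0)-f(L,L).
\]
As $L\to\infty$, the first two terms tend to $c(x_1)$ and $c(x_2)$ by (K4). The last term is $2L\,k(\mu/2+d/(2L))$. It tends to zero because $k$ is differentiable and attains its minimum, zero, at $\mu/2$.

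\textbf{From three to $\bar m$ signals.} Let $3\leq m\leq\bar m$. For $z=(z_2,\dots,z_m)$, put $\psi(z):=K(\mu-\sum_sz_s,z_2,\dots,z_m)$. Independent experiments are dense in $\X_m$ because $m\leq n$. Lemma \ref{lem:radial} with $\zeta_1=0$ therefore gives, at every interior experiment,
\[
\nabla^2\psi(z)[z,\zeta]=0\qquad\text{whenever }\sum_{s\geq2}\zeta_s=0.
\]
For such $\zeta$, the derivative $\nabla\psi(\delta z)\cdot\zeta$ is thus constant in $\delta\in(0,1]$. Let $Z:=\sum_sz_s$, and let $z'$ have all components equal to $Z/(m-1)$. Then
\[
\frac{\psi(\delta z)-\psi(\delta z')}{\delta}=\int_0^1\nabla\psi\big(\delta(z'+r(z-z'))\big)\cdot(z-z')\,dr
\]
does not depend on $\delta$. Comparing $\delta=1$ with $\delta\to0$ and using (K4), we get $\psi(z)-\psi(z')=\sum_sc(z_s)-c(Z)$. Since $\psi(z')=K(\mu-Z,Z)=c(\mu-Z)+c(Z)$, the claim follows.

\textbf{Any number of signals.} Let $\bar m=n$ and let $x$ be interior. By convexity, the experiment $((1-\delta)\mu,\delta x_1,\dots,\delta x_m)$ costs at most $\delta K(x)$. So (K4) gives $\sum_sc(x_s)\leq K(x)$.

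For the reverse inequality, consider the polytope $\{r\in\R^m_+:\sum_sr_sx_s=\mu\}$. Its vertices have at most $n$ nonzero coordinates. At each vertex, the convex function $r\mapsto K(r_1x_1,\dots,r_mx_m)$ therefore agrees with the linear function $\sum_sr_sc(x_s)$. Evaluating at $r=(1,\dots,1)$ gives $K(x)\leq\sum_sc(x_s)$. \qed

\subsection{Entropy}

\begin{lemma}
\label{lem:ent}
Suppose that $K(x)=\sum_sc(x_s)$ for all interior $x$ with at most three signals, where $c$ is convex and homogeneous of degree one.
\begin{enumerate}
\item[(i)] At every strictly positive $z$, the function $c$ is infinitely differentiable and $\ker\nabla^2c(z)=\R z$.
\item[(ii)] If $n\geq3$ and all independent experiments with two signals are neutral, then for some $\kappa>0$ the function $c-\kappa h$ is linear and vanishes at $\mu$. In particular, $\sum_sc(x_s)=\kappa I(x)$ for every interior $x$.
\end{enumerate}
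\end{lemma}

Proof. (i) The function $c$ is continuous because it is convex. Fix a strictly positive $z_0$ such that $\mu-z_0$ is strictly positive. Let $\varphi$ be an infinitely differentiable probability density supported near $(\mu-z_0)/2$. For $z$ near $z_0$,
\[
c(z)=\int\big[K(z,y,\mu-z-y)-c(y)\big]\varphi(y)\,dy-\int c(y)\,\varphi(\mu-z-y)\,dy.
\]
Both integrals are infinitely differentiable in $z$. At a two-signal experiment we now have $Q_s=\nabla^2c(x_s)$, so (K3) identifies the kernel. Homogeneity extends both facts to all strictly positive $z$.

(ii) For strictly positive $z$ and $w\perp z$, put $M(z)w:=F(z)\eta$, where $\eta\in\one^\perp$ solves $\nabla^2c(z)\eta=w$. Then $M(z)$ is a linear map of $z^\perp$ into itself. It depends continuously on $z$ and is unchanged when $z$ is rescaled.

\textbf{Step 1.} Let $(z,z')$ be an independent experiment and let $w\perp z,z'$. Neutrality says that
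\[
M(z)w=\big(F(z)+F(z')\big)\xi_1,\qquad\text{where}\quad\big(\nabla^2c(z)+\nabla^2c(z')\big)\xi_1=w.
\]
The right-hand side is symmetric in $z$ and $z'$, and $(z',z)$ is neutral too. Hence $M(z)w=M(z')w$. Apply this to $(\delta z,\mu-\delta z)$ and let $\delta\to0$. For every strictly positive $z\notin\R\mu$ we obtain
\begin{equation}
M(z)w=M(\mu)w\qquad\text{for all }w\perp z,\mu.
\label{eq:M}
\end{equation}

\textbf{Step 2.} By \eqref{eq:M}, $M(\mu)$ maps $\mu^\perp\cap z^\perp$ into itself. Every hyperplane of $\mu^\perp$ has this form, since adding a large multiple of $\mu$ makes any vector positive. Every line in $\mu^\perp$ is an intersection of such hyperplanes, because $n\geq3$. So $M(\mu)$ preserves every line, and it is a multiple of the identity. The multiple is positive, since for $w\neq0$ both $\eta\cdot M(\mu)w=\eta\cdot F(\mu)\eta$ and $\eta\cdot w=\eta\cdot\nabla^2c(\mu)\eta$ are positive. Call it $1/\kappa$.

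\textbf{Step 3.} Define $\Lambda(z):=\log|z|-\sum_\omega\mu(\omega)\log z(\omega)$. Its gradient is $-F(z)\mu$, which is nonzero for $z\notin\R\mu$. Fix such a $z$ and let $y\perp\nabla\Lambda(z)$. The vector $w:=\kappa F(z)y$ is orthogonal to $z$ and to $\mu$. By \eqref{eq:M} and step 2, $F(z)\eta=w/\kappa=F(z)y$, so $\eta-y\in\R z$. It follows that $\nabla^2c(z)y=w=\kappa\nabla^2h(z)y$.

The Hessian of $g:=c-\kappa h$ thus annihilates the hyperplane $\nabla\Lambda(z)^\perp$. Since it is symmetric,
\[
\nabla^2g=\beta\,\nabla\Lambda\,\nabla\Lambda^{\!\top}
\]
off the ray through $\mu$, for an infinitely differentiable scalar function $\beta$.

\textbf{Step 4.} Fix $z$ off that ray. Since $n\geq3$, there is $y\neq0$ orthogonal to both $\one$ and $\nabla\Lambda(z)$. Choose $v$ with $\nabla\Lambda(z)\cdot v=1$. We compute one third derivative of $g$ at $z$ in two orders:
\begin{align*}
\partial_v\partial_y\partial_yg&=\partial_v\big[\beta\,(\nabla\Lambda\cdot y)^2\big]=0,\\
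\partial_y\partial_y\partial_vg&=\partial_y\big[\beta\,(\nabla\Lambda\cdot y)(\nabla\Lambda\cdot v)\big]=\beta(z)\,\nabla^2\Lambda(z)[y,y]=\beta(z)\sum_\omega\frac{\mu(\omega)y(\omega)^2}{z(\omega)^2}.
\end{align*}
Hence $\beta(z)=0$. By continuity $\nabla^2g$ vanishes at all strictly positive vectors, and by homogeneity $g$ is linear. Finally $g(\mu)=0$, because $c(\mu)=h(\mu)=0$. \qed

\subsection{Completing the Proof}

The two alternatives are exclusive by \eqref{eq:ilr}. An independent experiment has at most $n$ signals. If one of them is not neutral, lemma \ref{lem:explode} gives (ii).

Otherwise, lemma \ref{lem:ps} with $\bar m=n$ and lemma \ref{lem:ent} give $K=\kappa I$ on all interior experiments. For any $x\in\X_m$, let $x^0:=(\mu/m,\dots,\mu/m)$. Convexity and lower semicontinuity imply
\begin{equation}
K(x)=\lim_{\delta\downarrow0}K\big((1-\delta)x+\delta x^0\big),
\label{eq:bdry}
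\end{equation}
so $K=\kappa I$ everywhere, and (i) holds.

If $K$ is posterior separable and not a multiple of $I$, then by lemma \ref{lem:ent} and \eqref{eq:bdry} some independent experiment with two signals is not neutral. Lemma \ref{lem:explode} then gives (ii) with three actions. \qed

\section{Proof of Proposition \ref{prop:two}}
\label{app:two}

If some independent experiment is not neutral, lemma \ref{lem:explode} gives (ii). Otherwise $K$ is posterior separable, by lemma \ref{lem:ps} with $\bar m=2$. It remains to bound the elasticities of a smooth posterior separable cost.

Suppose that an interior solution satisfies $\sum_sr_sx_s=0$ for some $r\neq0$. The objective is affine along $((1+\delta r_s)x_s)_s$, so the solution is not unique. Hence a regular problem with more than one action has exactly two, with distinct posteriors.

Identify a posterior with the probability $\gamma$ of $\omega$, and put $f(\gamma):=c(\gamma,1-\gamma)$. By lemma \ref{lem:ent}(i), $f$ is infinitely differentiable with $f''>0$. The first-order condition is $\nabla c(x_a)-\nabla c(x_b)=u_a-u_b$, where $\nabla c=(f+(1-\gamma)f',\,f-\gamma f')$. Differentiating it with respect to $u(a,\omega)$ and solving gives
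\[
f''(\gamma^a)\frac{\partial\gamma^a}{\partial u(a,\omega)}=-\frac{\gamma^b}{\gamma^a-\gamma^b},\qquad
f''(\gamma^b)\frac{\partial\gamma^b}{\partial u(a,\omega)}=-\frac{\gamma^a}{\gamma^a-\gamma^b}.
\]
With $k(\gamma):=1/(\gamma^2f''(\gamma))$ we obtain
\[
\epsilon^{a,b}_\omega=-\gamma^a\gamma^b\,\frac{k(\gamma^a)-k(\gamma^b)}{\gamma^a-\gamma^b}.
\]
This is bounded for $\gamma^a,\gamma^b\in[\underline p,1-\underline p]$, by the mean value theorem. If $f''$ is constant, then $k$ is decreasing and the elasticity is positive. \qed

\section{Proof of Proposition \ref{prop:sqrt}}
\label{app:sqrt}

Let $x$ and $x'$ have all entries at least $\underline p$, and let them solve problems $u$ and $u'$ whose payoffs differ by at most $\theta$. Put $\hat x:=(x+x')/2$. Comparing each solution with $\hat x$ and adding the two inequalities gives
\[
K(x)+K(x')-2K(\hat x)\leq\tfrac12\sum_s(u_s-u'_s)\cdot(x_s-x'_s)\leq\theta.
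\]
By convexity, the experiment $(x/2,x'/2)$ with $2m$ signals costs at most $(K(x)+K(x'))/2$. Merging $x_s/2$ with $x'_s/2$ for every $s\geq2$ turns it into $\sigma(\hat x,t,y)$, where
\[
t=\frac{|x_1|}{|x_1|+|x'_1|},\qquad y=|\hat x_1|\,(\gamma^1-\gamma'^1)\in\one^\perp.
\]
Therefore $K(\sigma(\hat x,t,y))-K(\hat x)\leq\theta/2$.

The pair $(\hat x,t)$ lies in a compact set of interior points that depends only on $m$ and $\underline p$. By lemma \ref{lem:split}(i) and (K3), the last difference is at least a fixed positive multiple of $\|y\|^2$ for $y\in\one^\perp$ in a fixed ball around zero. The difference is convex in $y$ and minimized at zero, so it is nondecreasing along rays. Since $\|y\|\leq2$, the quadratic lower bound holds for our $y$ with a smaller fixed constant. Thus $\|\gamma^1-\gamma'^1\|=O(\sqrt\theta)$, and the same holds for every signal. All posterior probabilities are at least $\underline p$, which gives the upper bound.

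If $n\geq3$ and $K$ is not a multiple of $I$, appendix \ref{app:main} provides an independent experiment that is not neutral. Choose $b$, $\omega$ and $w$ as in the proof of lemma \ref{lem:explode}, and compare the problems \eqref{eq:twin} with $\tau=1/3$ and $\tau=2/3$. Their payoffs differ by $\theta=\delta^2D(w)/(3x_1(\omega))$. By \eqref{eq:odds}, their log posterior odds differ by $\delta|N^b_\omega(w)|/3+O(\delta^2)$. Both solutions converge to interior experiments as $\delta\to0$, which gives the lower bound. \qed

\section{Proof of Proposition \ref{prop:alpha}}
\label{app:alpha}

By rescaling payoffs we may take $\kappa=1$. Then $K=\Phi(C)$ with $C(x)=\sum_sc(x_s)$, where
\[
c(z):=\frac{\alpha}{\alpha-1}\big(S(z)-|z|\big),\qquad
\Phi(C):=\frac{\alpha}{\alpha-1}\log\Big(1+\frac{\alpha-1}{\alpha}C\Big),
\]
and $S(z):=\big(\sum_\omega\mu(\omega)^{1-\alpha}z(\omega)^\alpha\big)^{1/\alpha}$. We have $c(\mu)=0$ and $\nabla c(\mu)=0$. The form $\nabla^2c(z)[y,y]$ equals $\alpha S(z)$ times the variance of $y/z$ under the distribution proportional to $\mu^{1-\alpha}z^\alpha$. It is therefore positive semidefinite with kernel $\R z$.

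Moreover $\Phi'>0$, and $\Phi''$ has the sign of $1-\alpha$. So $K$ satisfies the standing assumptions of appendix \ref{app:twin}, with
\begin{equation}
Q_s=\Phi'\,\nabla^2c(x_s),\qquad R(\zeta)=\Phi''\,\big(dC(x)[\zeta]\big)^2.
\label{eq:QR}
\end{equation}

No independent experiment with two signals and positive definite $H$ is neutral. To see this, take $\xi^\circ=(-x_2,x_2)$ and $\zeta=(x_1,-x_1)$. The terms involving $Q_1$ and $Q_2$ vanish, and
\[
H(\xi^\circ,\zeta)=\Phi''\,\big(c(x_2)-\nabla c(x_1)\cdot x_2\big)\big(c(x_1)-\nabla c(x_2)\cdot x_1\big).
\]
Both brackets are positive, because $c$ is strictly convex on the simplex. Lemma \ref{lem:radial} then rules out neutrality.

\subsection{The Case \texorpdfstring{$\alpha<1$}{of Orders below One}}

Here $K$ is smooth by appendix \ref{app:ex}, and both claims follow from lemma \ref{lem:explode} with $m=2$.

We also check that the example of section \ref{sec:alpha} is regular. If $H(\zeta)=0$ there, \eqref{eq:QR} gives $\zeta_s=r_sx_s$ with $\sum_sr_sx_s=0$ and $\sum_sr_sc(x_s)=0$. The first equation forces $r_a=r_b$. Since $c(x_o)=0$ and $c(x_a)=c(x_b)>0$, the second gives $r_a=r_b=0$, and then $r_o=0$. Lemma \ref{lem:reg} applies.

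\subsection{The Case \texorpdfstring{$\alpha>1$}{of Orders above One}}

We first give a sufficient condition for global optimality.

\begin{lemma}
\label{lem:global}
There is $r_0>0$ with the following property. Let $x$ be independent, with all posteriors within $r_0$ of $\mu$. Suppose that for some $\lambda\in\R^n$ the vectors $v_s:=\nabla c(x_s)-\lambda$ satisfy $v_s\cdot x_s=0$ and $\|v_s\|\leq r_0$. Then $H$ is positive definite, and $x$ is the unique solution of every problem for which it is critical.
\end{lemma}

Proof. There is $k_0>0$ such that
\[
c(\gamma')-\nabla c(\gamma)\cdot\gamma'\geq k_0\|\gamma'-\gamma\|^2
\]
for all posteriors $\gamma$ in a fixed neighborhood of $\mu$ and all posteriors $\gamma'$. For $\gamma'$ close to $\gamma$ this follows from the Hessian of $c$. It extends to the whole simplex with a smaller constant, because the left-hand side is nondecreasing along rays from $\gamma$.

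Let $x'\in\X_m$, and write $C(x')=C(x)+L+B$, where
\begin{align*}
B&:=\sum_s\big(c(x'_s)-\nabla c(x_s)\cdot x'_s\big)\geq k_0\sum_s|x'_s|\,\|\gamma'^s-\gamma^s\|^2,\\
L&:=\sum_s\nabla c(x_s)\cdot(x'_s-x_s)=\sum_s|x'_s|\,v_s\cdot(\gamma'^s-\gamma^s).
\end{align*}
Null signals of $x'$ contribute zero to the right-hand sums. We have $|L|\leq2r_0$, and $L^2\leq r_0^2B/k_0$ by the Cauchy--Schwarz inequality.

Take $r_0\leq1/4$, and let $\bar C$ be the maximum of $c$ on the simplex. The numbers $C(x)$, $C(x)+L$ and $C(x')$ all lie in $[-1/2,\bar C]$. On this interval $|\Phi''|\leq4$ and $\Phi'\geq k_1:=\Phi'(\bar C)>0$. Hence, if $r_0$ is small enough,
\[
K(x')-K(x)-dK(x)[x'-x]\geq k_1B-2L^2\geq k_1B/2.
\]
If $B=0$, each $x'_s$ is a multiple of $x_s$, so $x'=x$ by independence. This proves unique optimality. Comparing second derivatives at $x'=x$ gives $H(\zeta)\geq\frac{k_1}{2}\sum_s\nabla^2c(x_s)[\zeta_s,\zeta_s]$, which is positive for $\zeta\neq0$ by independence. \qed

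Let $n\geq3$. Fix a unit vector $d\perp\one$, and let $E$ be the set of unit vectors $e\perp\one$ with $|e\cdot d|<1/2$. For small $r>0$ consider
\[
x:=\big((\mu+rd)/2,\ (\mu-rd)/2\big).
\]
Below, the constants in $O(\cdot)$ depend only on $\alpha$ and $\mu$. We use two facts. First, $c$ and $\nabla c$ are $O(r)$ on the posteriors within $2r$ of $\mu$, and so are the difference quotients of $c$ between such posteriors. Second, let $\gamma$ be a posterior, and let $e',e''\perp\one$ be unit vectors with $|e'\cdot e''|\leq2/3$. These three vectors are uniformly linearly independent. So any prescribed values of $\lambda\cdot\gamma$, $\lambda\cdot e'$ and $\lambda\cdot e''$ that are $O(r)$ are attained by some $\lambda=O(r)$.

\textbf{Step 1: $H$ and $D$ are positive.} Given $e\in E$, choose $\lambda=O(r)$ with $\lambda\cdot\gamma^s=c(\gamma^s)$ for $s=1,2$ and $\lambda\cdot e=\nabla c(x_1)\cdot e$. This is possible because the conditions prescribe $O(r)$ values for $\lambda\cdot\gamma^1$, $\lambda\cdot d$ and $\lambda\cdot e$. The vectors $v_s=\nabla c(x_s)-\lambda$ are $O(r)$, with $v_s\perp x_s$ and $v_1\perp e$. For small $r$, lemma \ref{lem:global} shows that $H$ is positive definite.

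Let $V$ be the set of nonzero $w\perp x_1$ for which $e:=\eta(w)/\|\eta(w)\|$ lies in $E$. For $w\in V$ and the corresponding $\lambda$,
\[
dC(x)[\xi]=v_1\cdot(\xi_1-\eta)+v_2\cdot\xi_2.
\]
Since $v_s\perp x_s$ and $v_s=O(r)$, we have $(v_s\cdot y)^2\leq O(r^2)\,Q_s(y)$ for all $y$. By \eqref{eq:D} and \eqref{eq:QR}, for small $r$ and all $w\in V$,
\[
D(w)\geq\tfrac12\big(Q_1(\xi_1-\eta)+Q_2(\xi_2)\big).
\]
The right-hand side vanishes only if $\eta$ lies in the span of $x_1$ and $x_2$. That would make $\eta$ a multiple of $d$, which is excluded. So $D>0$ on $V$.

\textbf{Step 2: the critical points are solutions.} Let $W\subset V$ be compact. For small $\delta$, the critical points of lemma \ref{lem:twin} have three posteriors within $2r$ of $\mu$. The directions of $\gamma^a-\gamma^{a'}$ and $\gamma^a-\gamma^b$ converge uniformly to $e$ and $d$, so their inner product is eventually at most $2/3$ in absolute value. These experiments are therefore independent, and there is $\lambda=O(r)$ with $\lambda\cdot\gamma^s=c(\gamma^s)$ at all three posteriors. The constant does not depend on $W$ or $\delta$. If $r$ is fixed small enough at the outset, lemma \ref{lem:global} shows that the critical points are the unique solutions, and \eqref{eq:pole} holds.

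\textbf{Step 3: conclusion.} The set $V$ is nonempty, open in $x_1^\perp$, and symmetric about the origin. Since $x$ is not neutral, some linear form $N^2_\omega$ is nonzero, and so it is nonzero at some $w\in V$. Taking $W=\{w,-w\}$ proves (i). If $n\geq4$, then $E$ is a band around the equator of a sphere of dimension at least two, so $V$ is path connected. Taking for $W$ a path in $V$ from $w$ to $-w$ and applying the intermediate value theorem proves (ii). \qed

\section{Proof of Proposition \ref{prop:inv}}
\label{app:inv}

Suppose that the ratio $K/I$ takes the same value $\kappa$ on all informative interior experiments at all priors. Then $\kappa>0$ by (K3), and $K=\kappa I$ everywhere by \eqref{eq:bdry}.

Otherwise there are two informative interior experiments with different ratios, defined on $(\Omega_1,\mu_1)$ and $(\Omega_2,\mu_2)$. Choose $\bar m\geq3$ at least as large as their numbers of signals. Let $\Omega:=\Omega_1\times\Omega_2\times\{1,\dots,\bar m\}$, and let the prior be the product of $\mu_1$, $\mu_2$ and the uniform distribution. Then $n\geq\bar m+2$.

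Both experiments lift to $\Omega$ with the same cost and the same mutual information. At this prior, $K$ is therefore not a multiple of $I$ on the interior experiments with at most $\bar m$ signals. By lemmas \ref{lem:ps} and \ref{lem:ent}, some independent experiment with $m\leq\bar m\leq n-2$ signals is not neutral. Lemma \ref{lem:explode} shows that every real number is an attention elasticity at this prior. \qed

\end{document}
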